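# Zero-Sum Training with a Pairwise Discriminator Is Nearly Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

A positive definite pairwise discriminator is a kernel, and a fixed kernel already gives the generator a valid loss. What is gained by training it adversarially? We show that the gain in training time can be exponential and is close to the largest possible. We study the zero-sum game of Tong, Garipov and Jaakkola, with plain gradient descent for the generator and a multiplicative ascent step for the discriminator. For smooth generators that can make progress against each fixed unary discriminator, we prove global convergence in time polylogarithmic in the condition number. For affine and nearly affine generators, we prove that the game carries out the conjugate gradient method with polylogarithmic overhead. Consequently, in a local minimax sense, no deterministic discriminator of any arity or architecture is faster by more than a squared logarithm, even a cooperative one. For generic affine generators, as the initialization shrinks, the learned discriminator tends to the minimally sufficient operator that turns gradient descent into the Gauss–Newton method.

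## 1 Introduction

A generator can be fitted to data by minimizing a fixed discrepancy, such as the maximum mean discrepancy (MMD), or by playing against a discriminator that keeps changing the discrepancy. Convergence analyses usually treat these changes as a source of instability. We ask whether they can be a source of speed.

Tong, Garipov and Jaakkola (2020), henceforth TGJ, provide a setting in which the two approaches can be compared directly. In their game PairGAN-Z, the generator minimizes $\langle p-q,A(p-q)\rangle$ and the discriminator maximizes it over the operator $A$. Freezing a positive definite $A$ gives MMD training. TGJ prove local convergence when $A$ is *sufficient* for the generator, construct minimally sufficient operators from the generator's derivatives, and leave global convergence open. Their results do not say which operator the game selects, or whether it is better than the initial one.

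A two-dimensional Dirac generator shows what is at stake. Let $p$ be the point mass at the origin and $q_\theta$ the point mass at $(\theta_1,\theta_2/\kappa)$, where $\kappa$ is large. With the fixed kernel $\langle x,y\rangle$ and a stable learning rate, halving $\theta_2$ takes order $\kappa^2$ steps. Against the discriminator studied below, which only tries to increase the generator's loss, $O(\log^2\kappa)$ steps suffice.

Our contributions are the following.

1. In Section 5.1, we prove global convergence for a class of nonlinear generators, in time polylogarithmic in the condition number of the initial kernel.
2. In Section 5.2, we give a dimension-free bound for nearly affine generators. Matching $k$ modes takes $O(k\log^2(1/\varepsilon))$ steps.
3. In Section 5.3, we prove our main theorem: the game performs conjugate gradients. In particular, it accelerates a generator that has neither momentum nor a step size schedule.
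4. In Section 5.4, we identify the learned discriminator and show that it is minimally sufficient.
5. In Section 6, we deduce that the game is optimal among all deterministic discriminators, up to a squared logarithm.

The proofs are in the appendix.

## 2 Related work

Nagarajan and Kolter (2017) and Mescheder et al. (2018) study local stability of GAN training. Li et al. (2015) and Dziugaite et al. (2015) train generators with a fixed MMD, and Li et al. (2017) learn the kernel adversarially. Briol et al. (2019) precondition MMD training with a natural gradient computed from the generator's derivatives. We know of no earlier result showing that zero-sum training produces such a preconditioner, or that it competes with conjugate gradients.

The closest algorithms come from numerical optimization. They include space dilation (Shor, 1985; see also Gao, 2026), the rank-one preconditioners of Dunagan and Harvey (2007), and online scaling (Gao et al., 2024). These methods change a metric in order to help the solver. Our discriminator maximizes the solver's loss, and its only input at each step is the current residual. Its update has the form used in LogDet metric learning (Davis et al., 2007).

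Conjugate gradients are due to Hestenes and Stiefel (1952), and the variant that appears here to Craig (1955). Agarwal et al. (2021) show that gradient descent reproduces conjugate gradients if given a step size schedule computed from the instance. Goujaud et al. (2022) obtain a related method using adaptive momentum. Learning in stages from a small initialization is known for other models (Li et al., 2021; Pesme and Flammarion, 2023).

Our proofs borrow four ideas: comparing the size of a matrix with its determinant (Byrd and Nocedal, 1989), resolvent barriers for rank-one updates (Batson et al., 2012), interpreting inexact recurrences as exact ones for a nearby problem (Greenbaum, 1989), and the rotation argument of Nemirovsky and Yudin (1983).

## 3 Background

Let $\phi:\mathcal X\to\mathcal H$ be a feature map into a real Hilbert space. We write $|\cdot|$ for Hilbert norms, $\|\cdot\|$ for operator norms, and $^\top$ for adjoints. For a generator $q_\theta$ with $\theta\in\mathbb R^n$, define the *residual*

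$$r(\theta)=\mathbb E_{q_\theta}\phi-\mathbb E_p\phi .$$

Then $|r(\theta)|$ is the MMD for the *base kernel* $\langle\phi(x),\phi(y)\rangle$. We assume that $r$ is continuously differentiable, with Jacobian $J(\theta)$, and that expectations are exact.

**Pairwise discriminators.** A self-adjoint operator $A$ defines the discriminator $\langle\phi(x),A\phi(y)\rangle$. The PairGAN-Z game is

$$\min_\theta\max_A\ \mathcal L(\theta,A),\qquad \mathcal L(\theta,A)=\langle r(\theta),Ar(\theta)\rangle .$$

For finite $\mathcal X$ and one-hot features, this is the game in Section 5.4 of TGJ. An aligned generator is stationary for every $A$.

**Witnesses.** A gradient step with learning rate $1/2$ is $\theta\mapsto\theta-J(\theta)^\top w$, where $w=Ar(\theta)$. We call $w$ the *witness*. A gradient step on any other function of $r(\theta)$ has the same form, with a different witness.

## 4 Why would an adversary help?

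**Additive updates are too slow.** In the example of Section 1, one step changes $\theta_2$ by at most $|w_t|/\kappa$. Consider a unary update $w\leftarrow w+\beta r$, or the pairwise update $A\leftarrow A+\beta rr^\top$ of TGJ. With bounded learning rates and residuals, both give $|w_t|=O(t)$. They therefore need $\Omega(\sqrt\kappa)$ steps to move $\theta_2$ by a constant.

**Multiplicative updates force growth.** We keep the game and change the ascent step. Starting from $A_{-1}=\sigma I$, and writing $r_t=r(\theta_t)$, let

$$A_t=A_{t-1}+\beta\,\frac{A_{t-1}r_tr_t^\top A_{t-1}}{\langle r_t,A_{t-1}r_t\rangle},\qquad \theta_{t+1}=\theta_t-J(\theta_t)^\top A_tr_t. \tag{1}$$

Training ends if $r_t=0$. We call (1) *PairGAN-M*. Its first half is gradient ascent on $\log\mathcal L$ in the affine-invariant metric on positive operators. Define

$$w_t=A_tr_t,\quad V_t=\langle r_t,w_t\rangle,\quad c_t=\frac{\beta\sigma}{V_t},\quad S_t=\sum_{i\le t}c_i,\quad Q_t=\sum_{i\le t}c_ir_ir_i^\top,\quad b=\frac{\beta}{1+\beta}.$$

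**Proposition 4.1.** *For any sequence of nonzero residuals:*

1. *$w_t=(1+\beta)A_{t-1}r_t$ and $A_t=A_{t-1}+b\,w_tw_t^\top/V_t\preceq(1+\beta)A_{t-1}$.*
2. *$\sigma A_t^{-1}=I-Q_t$. In particular, $0\preceq Q_t\prec I$.*
3. *$(t+1)\log(1+\beta)=\log\det(A_t/\sigma)\le\big(1+\log(\|A_t\|/\sigma)\big)\operatorname{tr}Q_t$.*
4. *$|\sum_{i\in\mathcal I}c_ir_i|^2\le S_t$ for every $\mathcal I\subseteq\{0,\dots,t\}$.*

The determinant thus grows at a fixed rate, whatever the generator does. For an affine generator, however, the trace of the Hessian grows in proportion to $|J^\top w_t|^2/V_t$, which measures the generator's relative progress. While the generator is stalled, the discriminator amplifies the directions that the generator finds hard, and adds little curvature in doing so.

## 5 PairGAN-M

### 5.1 Global convergence

In this subsection $\mathcal H=\mathbb R^d$, and the generator step is followed by projection onto a closed convex set $\Theta\ni\theta_0$. Suppose there is a norm $\mathsf N$ on $\mathbb R^d$, with dual norm $\mathsf N_*$, such that:

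- **(G1)** For all $\theta,\theta'\in\Theta$ and all $v$, we have $\mathsf N(r(\theta))\le1$, $\mathsf N(J(\theta)v)\le|v|$ and $\mathsf N((J(\theta)-J(\theta'))v)\le|\theta-\theta'||v|$.
- **(G2)** Whenever $\theta\in\Theta$ and $\langle w,r(\theta)\rangle>0$, some $\theta'\in\Theta$ with $|\theta'-\theta|\le1$ satisfies $\langle w,J(\theta)(\theta'-\theta)\rangle\le-\mu\,\mathsf N_*(w)$.

Here $\mu\in(0,1]$. Condition (G2) says that the generator can make progress against each fixed unary discriminator. Neither player knows $\mathsf N$, and both conditions survive any invertible linear change of the features. Scale the base kernel so that $\mathsf N(z)/\kappa\le|z|\le\mathsf N(z)$ for all $z$.

**Theorem 5.1.** *Assume (G1) and (G2). For $\varepsilon\in(0,1]$, let $M=d\log(2\kappa)+\log(1/\varepsilon)$, $\sigma=1/8$ and $\beta=\mu^2/(100M)$. From every $\theta_0\in\Theta$, PairGAN-M reaches $\mathsf N(r_t)\le\varepsilon$ at some time $t\le\lceil400M^2/\mu^2\rceil$.*

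For example, let $\theta\mapsto q_\theta$ be any smooth bi-Lipschitz parametrization of the probability simplex, and let $p$ have full support. The conditions then hold for every strictly positive definite base kernel, with $\mathsf N(r)$ proportional to $|q-p|$ and with $\mu$ independent of the kernel (Appendix B). Training with the base kernel alone can take order $\kappa^2$ steps, even for the parametrization $\theta=q$.

### 5.2 Dimension-free convergence

From now on the generator is unconstrained and $\mathcal H$ may be infinite-dimensional. Fix $\varepsilon\in(0,1]$. Write $J=J(\theta_0)$ and $G=JJ^\top$. Let $s_1\ge s_2\ge\cdots$ be the singular values of $J$, padded with zeros.

**Definition 5.1.** Let $\nu=\delta^2\varepsilon$. The generator is *$\delta$-regular* if

- $\|J\|\le1$, and $r_0=Jx+\xi$ for some $|x|\le1$ and $|\xi|\le\nu$;
- $|(J(\theta)-J)^\top w|\le\delta(|J^\top w|+\nu|w|)$ for all $w$ and all $|\theta-\theta_0|\le5$.

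The bounds on $\|J\|$ and $|x|$ are normalizations: we may scale the kernel, and (1) is unchanged when $\theta$ and $r$ are scaled together. After scaling, an affine generator (one with affine $r$) with a realizable target is $0$-regular. Any generator is $\delta$-regular near an aligned parameter at which its Jacobian is surjective. Without surjectivity, the second condition holds whenever $\|J(\theta)-J\|\le\delta^3\varepsilon$.

Let $L=\log(1/\sigma)$. For the rest of the paper, assume

$$\sigma\le\min(\varepsilon,\sigma_0),\qquad L^{-2}\le\beta\le h_0/L, \tag{2}$$

where $h_0$ and $\sigma_0$ are small absolute constants. The default is $\beta=h_0/L$, for which $L/\beta=O(L^2)$. The letter $C$ denotes absolute constants.

We stop at the first time $T$ with $S_T\ge\varepsilon^{-2}$ and output the mixture

$$\bar q=S_T^{-1}\sum_{t\le T}c_tq_{\theta_t}.$$

By Proposition 4.1(4), $\mathrm{MMD}(\bar q,p)\le\varepsilon$. For an affine generator, averaging the parameters gives the same residual.

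**Theorem 5.2.** *Let $k=\min_{j\ge0}(1+j+s_{j+1}^2/\varepsilon^2)$. If the generator is $\delta$-regular with $\delta\le\beta/(20\sqrt k)$, then*

$$T\le CkL/\beta .$$

*Moreover, some single iterate $t\le T$ satisfies $|r_t|\le\varepsilon\sqrt{5k}$.*

The number $k$ exceeds the number of singular values above $\varepsilon$ by at most two. Each of these modes costs $O(\log^2(1/\varepsilon))$ steps. Under the base kernel, mode $j$ takes order $s_j^{-2}$ steps.

### 5.3 The game performs conjugate gradients

For an operator $\tilde J:\mathbb R^n\to\mathcal H$, define

$$\deg(\tilde J,\varepsilon)=\min\big\{\deg P:\ P\text{ a polynomial},\ P(0)=1,\ |P(\tilde J\tilde J^\top)r_0|\le\varepsilon\big\}.$$

This is the number of steps needed by the best Krylov method for this particular Jacobian and target.

**Theorem 5.3.** *There is an absolute constant $C_1$ with the following property. Let $0<\eta\le\varepsilon/8$ and $\sigma\le\eta^{C_1}$. Suppose that the generator is $\delta$-regular with $\delta\le\sigma$, and that $T\ge1$. Then there are times $0=t_0<\dots<t_m<T$ such that:*

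1. *The residuals $Z_j=r_{t_j}$ obey the conjugate gradient recurrence up to error $\eta$. That is, for $1\le j\le m$,*
$$\Big|Z_j-Z_{j-1}+\frac{GY_j}{\langle Y_j,GY_j\rangle}\Big|\le\eta,\qquad Y_j=\sum_{l<j}\frac{Z_l}{|Z_l|^2}.$$
2. *$T\le C(m+1)L/\beta$.*
3. *$m\le\deg(\tilde J,\varepsilon/2)$ for some $\tilde J$ with $\|\tilde J-J\|\le\eta$.*

The initialization is only polynomially small, and the requirement on it does not depend on $m$. A conjugate gradient step therefore costs $O(\log^2(1/\eta))$ rounds of the game on average.

**Corollary 5.4.** *Under the hypotheses of Theorem 5.3,*

$$T\le\frac{CL}{\beta}\,\min_{j\ge0}\Big(1+j+\frac{s_{j+1}}{\varepsilon}\Big).$$

*If all nonzero singular values of $J$ are at least $1/\kappa$, with $\kappa\ge1$, then also $T\le C(L/\beta)\,\kappa\log(2/\varepsilon)$.*

Up to logarithms, these bounds replace the rates $\varepsilon^{-2}$ and $\kappa^2$ of gradient descent by the accelerated rates $\varepsilon^{-1}$ and $\kappa$. The algorithm uses no information about the spectrum beyond $\|J\|\le1$.

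### 5.4 The learned discriminator

In the terminology of TGJ, an operator is *sufficient* if it is positive definite on the first-order changes available to the generator, here $\operatorname{Im}J$. It is *minimally sufficient* if its image is no larger than this space. Their first example is $G$, for which the Hessian of the loss is $2(J^\top J)^2$.

The pseudoinverse $G^+$ has the same image, and its Hessian $2J^+J$ is perfectly conditioned. The corresponding gradient step $J^\top G^+r=J^+r$ is the Gauss–Newton step. This is the operator that the game selects.

**Theorem 5.5.** *Fix a $0$-regular generator with $\operatorname{rank}J=d\ge1$. Suppose that the nonzero eigenvalues of $G$ are distinct, and that $r_0$ has a nonzero component along each of their eigenvectors. Let $\beta=L^{-2}$, and let $t_*$ be the first time with $V_t\le\sigma/L$. As $\sigma\to0$, we have $t_*=O(dL^3)$ and*

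$$\|2L\,A_{t_*}-G^+\|\to0 .$$

## 6 Comparing with all discriminators

A *rule* is any deterministic sequence of maps $(r_0,\dots,r_t)\mapsto w_t$. The generator responds to $w_t$ with a gradient step. The rule *reaches accuracy $\varepsilon$ in $T_0$ steps* if some affine combination of $r_0,\dots,r_{T_0}$ has norm at most $\varepsilon$.

For Dirac or Gaussian location generators with $\phi(x)=x$, the residual determines the generated distribution. Rules then include deterministic discriminators of every arity and architecture, with any loss, regularizer and training procedure. They also include momentum and step size schedules for the generator. A rule may cooperate with the generator, and it has unlimited memory and computation.

A rule that knew the Jacobian exactly could finish in one step. We let it know $r_0$, and the Jacobian up to a rotation of the features and an error $\eta$.

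**Theorem 6.1.** *Assume the hypotheses of Theorem 5.3. Suppose that some rule reaches accuracy $\varepsilon/2$ in $T_0$ steps on every affine generator*

$$\theta\mapsto r_0+U\tilde J(\theta-\theta_0),\qquad \|\tilde J-J\|\le\eta,\quad U\text{ orthogonal},\quad Ur_0=r_0 .$$

*Then PairGAN-M reaches accuracy $\varepsilon$ on the given generator in $T\le C(T_0+1)L/\beta$ steps. For $\sigma=\eta^{C_1}$ and $\beta=h_0/L$, this is*

$$T\le C(T_0+1)\log^2(1/\eta).$$

The competing rule may be designed for the given spectrum and target, whereas the parameters of PairGAN-M depend only on $\varepsilon$ and $\eta$.

## 7 Conclusion and future work

A pairwise discriminator that only maximizes the generator's loss can precondition the generator, accelerate it, and nearly match any discriminator designed to help it.

Our results concern the multiplicative update (1), fixed base features, and exact expectations and arithmetic. They do not address the conjecture of TGJ about the additive update. The near-optimal bounds require a nearly affine generator, while Theorem 5.1 allows more nonlinearity at a polynomial cost. Minibatch noise and learned features are natural next steps. We have not tested the method experimentally.

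## A Proof of Proposition 4.1

Let $z$ be the unit vector along $A_{t-1}^{1/2}r_t$. Then

$$A_t=A_{t-1}^{1/2}(I+\beta zz^\top)A_{t-1}^{1/2}.$$

This gives part 1 and the determinant identity. The determinant is well defined because $A_t/\sigma-I$ has finite rank. Inverting gives $A_t^{-1}=A_{t-1}^{-1}-\beta r_tr_t^\top/V_t$, which proves part 2.

An eigenvalue $a\ge1$ of $A_t/\sigma$ corresponds to the eigenvalue $1-1/a$ of $Q_t$. The inequality $\log a\le(1-1/a)(1+\log a)$ is equivalent to $\log a\le a-1$. Summing it over the eigenvalues proves part 3.

For a unit vector $v$, Cauchy–Schwarz gives $(\sum_{i\in\mathcal I}c_i\langle r_i,v\rangle)^2\le S_t\langle v,Q_tv\rangle\le S_t$. This is part 4. ∎

## B Proof of Theorem 5.1

Let $a_t=\max_{\mathsf N(z)\le1}\langle z,A_tz\rangle$ and $\rho_t=\mathsf N_*(w_t)^2/V_t$. Proposition 4.1(1) gives both $a_t\le a_{t-1}+\beta\rho_t$ and $a_t\le(1+\beta)a_{t-1}$. Hence

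$$a_t\le(1+\beta)\Big(\sigma+\beta\sum_{i<t}\rho_i\Big). \tag{3}$$

Suppose that $a_t\le1/2$. By (G1), $\mathsf N_*(w_t)\le a_t$, and every feasible step $\Delta$ satisfies

$$\mathcal L(\theta_t+\Delta,A_t)\le V_t+2\langle w_t,J(\theta_t)\Delta\rangle+(\mathsf N_*(w_t)+a_t)|\Delta|^2\le V_t+2\langle w_t,J(\theta_t)\Delta\rangle+|\Delta|^2 .$$

The projected gradient step minimizes the last expression. Compare it with $\Delta=\mu\mathsf N_*(w_t)(\theta'-\theta_t)$, where $\theta'$ is given by (G2). This step is feasible since $\mu\mathsf N_*(w_t)\le1$. We obtain

$$V_{t+1}\le(1+\beta)\big(V_t-\mu^2\mathsf N_*(w_t)^2\big)\le e^{\beta-\mu^2\rho_t}V_t. \tag{4}$$

Let $t_1=\lceil4M/\beta\rceil$, and suppose that $\mathsf N(r_t)>\varepsilon$ for all $t\le t_1$. Then $V_t\ge\sigma\varepsilon^2/\kappa^2$ and $V_0\le2\sigma$, so $\log(V_0/V_t)\le2M$.

We show by induction that $a_t\le1/2$ for $t\le t_1$. If this holds before time $t$, then (4) gives

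$$\sum_{i<t}\rho_i\le(\beta t+2M)/\mu^2\le7M/\mu^2 .$$

By (3), $a_t\le1.02\,(0.125+0.07)<1/2$.

It follows that $\|A_{t_1}\|\le\kappa^2/2$, so $\log\det(A_{t_1}/\sigma)\le d\log(4\kappa^2)\le2M$. But Proposition 4.1(3) says that this quantity equals $(t_1+1)\log(1+\beta)>2M$, a contradiction. ∎

**The simplex example.** Suppose that $\theta\mapsto q_\theta$, its inverse and its derivative are $\Lambda$-Lipschitz, with $\Lambda\ge2$. Let $p_{\min}=\min_xp(x)$. Identify the space of residuals with the vectors whose entries sum to zero, and put $\mathsf N(q-p)=|q-p|_2/\Lambda$. Then (G1) holds.

A witness acts as Euclidean inner product with a zero-sum vector $\omega$, and $\mathsf N_*(w)=\Lambda|\omega|_2$. The vector $q'=p-p_{\min}\omega/|\omega|_2$ lies in the simplex. If $\omega\cdot(q-p)>0$, then $\omega\cdot(q'-q)\le-p_{\min}|\omega|_2$.

Let $\theta'$ parametrize $q+\alpha(q'-q)$, where $\alpha=p_{\min}/(2\Lambda^3)$. Then $|\theta'-\theta|\le\sqrt2\Lambda\alpha\le1$, and Taylor's theorem gives

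$$\langle w,J(\theta)(\theta'-\theta)\rangle\le-(\alpha p_{\min}-\Lambda^3\alpha^2)|\omega|_2 .$$

So (G2) holds with $\mu=p_{\min}^2/(4\Lambda^4)$.

## C Proof of Theorem 5.2

Put $h=\beta L\in[1/L,h_0]$ and $\gamma=4\delta$. Then $\gamma\le\beta/5$ and $\gamma^2k\le\beta^2$. All implied constants are absolute. We choose $h_0$ small first, and then $\sigma_0$. We may assume that $r_0\ne0$.

### C.1 Reduction to an inexact linear iteration

Define $K:\mathbb R^n\oplus\mathcal H\to\mathcal H$ by $K(v,z)=Jv+\nu z$. Let $\iota$ be the inclusion of $\mathbb R^n$, so that $J=K\iota$. We have $\|K\|^2\le2$, and $r_0=Kx_0$ for some $x_0$ with $|x_0|^2\le2$. Set

$$H_t=K^\top A_tK,\qquad g_t=K^\top w_t,\qquad y_t=g_t/\sqrt{V_t},\qquad\rho_t=|y_t|^2 .$$

Then $H_t=H_{t-1}+b\,y_ty_t^\top$.

Let $J'$ be a Jacobian in the ball $|\theta-\theta_0|\le5$, or an average of such Jacobians. Regularity gives $|(J'-J)^\top w|\le\sqrt2\delta|K^\top w|$. The map $K^\top w\mapsto(J'-J)^\top w$ is therefore well defined and bounded, so $J'=K(\iota+E)$ with $\|E\|\le\sqrt2\delta$.

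As long as $\theta_t$ and $\theta_{t+1}$ lie in the ball, apply this to $J(\theta_t)$ and to the average Jacobian on the segment between them. Call the resulting operators $E_t$ and $\bar E_t$. Then $\theta_{t+1}-\theta_t=-(\iota+E_t)^\top g_t$, and we define

$$x_{t+1}=x_t+(\iota+\bar E_t)(\theta_{t+1}-\theta_t). \tag{5}$$

This preserves $r_t=Kx_t$, so $g_t=H_tx_t$ and $V_t=\langle x_t,H_tx_t\rangle$. Since $|g_t-\iota\iota^\top g_t|=\nu|w_t|$,

$$x_{t+1}=x_t-g_t+e_t,\qquad|e_t|\le\nu|w_t|+3\delta|g_t|. \tag{6}$$

**Lemma C.1.** *If $\|H_t\|\le1/2$ and $|e_t|\le\gamma|g_t|$, then $V_{t+1}>0$ and*

$$(1+\beta)(1-3\rho_t)V_t\le V_{t+1}\le e^{\beta-\rho_t}V_t, \tag{7}$$

$$\rho_{t+1}\le(1+\beta)\Big(\frac{1+\gamma}{1-\gamma}\Big)^2\rho_t\le e^{2\beta}\rho_t, \tag{8}$$

$$|x_{t+1}|^2\le(1+4\gamma^2\rho_t)|x_t|^2-V_t. \tag{9}$$

*Proof.* Drop the index $t$, and note that $|g|^2\le V/2$ and $\gamma\le1/10$. Inequality (7) follows from

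$$V_{t+1}/(1+\beta)=V-2\langle g,g-e\rangle+\langle g-e,H(g-e)\rangle. \tag{10}$$

For (8), let $x^\circ=(I-H)x$, $g^\circ=Hx^\circ$ and $V^\circ=\langle x^\circ,g^\circ\rangle$. Let $\pi$ be the spectral measure of $H$ at the unit vector $H^{1/2}x/\sqrt V$. Since $(1-\lambda)^2$ decreases on $[0,1/2]$, Chebyshev's association inequality gives

$$\frac{|g^\circ|^2}{V^\circ}=\frac{\int\lambda(1-\lambda)^2\,d\pi}{\int(1-\lambda)^2\,d\pi}\le\int\lambda\,d\pi=\rho .$$

Also $|g^\circ|\ge|g|/2$ and $V^\circ\ge V/4$. Hence $|He|\le\gamma|g^\circ|$ and $|H^{1/2}e|\le\gamma\sqrt{V^\circ}$. Now use $g_{t+1}=(1+\beta)(g^\circ+He)$ and $V_{t+1}=(1+\beta)|H^{1/2}(x^\circ+e)|^2$. This proves (8) and $V_{t+1}>0$.

For (9), expand $|x-g+e|^2$. Use $\langle x,g\rangle=V$, $|g-e|^2\le0.61V$, and $2\langle x,e\rangle\le V/4+4\gamma^2\rho|x|^2$. ∎

### C.2 The induction

We prove the following for every $t\le T$:

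- for $i\le t$, $\theta_i$ lies in the ball, $|x_i|\le2$ and $\|H_i\|\le1/2$;
- for $i<t$, $|e_i|\le\gamma|g_i|$.

This holds at $t=0$, since $\|H_0\|\le4\sigma$. Assume that it holds at some $t<T$. For $i\le t$ we have $S_i<\varepsilon^{-2}$, so (2) gives

$$2\sigma^4\le\beta\sigma\varepsilon^2<V_i\le2. \tag{11}$$

**Step 1: the elapsed time.** We have $Q_t\preceq4\varepsilon^{-2}KK^\top$ and $A_t-\sigma I=A_t^{1/2}Q_tA_t^{1/2}$. Therefore

$$\|A_t\|\le\sigma+4\varepsilon^{-2}\|H_t\|\le3\varepsilon^{-2}. \tag{12}$$

Split the trace of $Q_t$ between the top $j$ left singular vectors of $J$ and their orthogonal complement. The first part is at most $j$, since $Q_t\preceq I$. The second is at most $4S_t(s_{j+1}^2+\nu^2)$. Hence $\operatorname{tr}Q_t\le4k$, and Proposition 4.1(3) yields

$$\beta(t+1)=O(L\operatorname{tr}Q_t)=O(kL). \tag{13}$$

By (7) and (11), for $t'\le t''\le t$,

$$\sum_{t'\le i<t''}\rho_i\le\beta(t''-t')+4L. \tag{14}$$

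Since $\rho_t\le1/2$, we conclude that $\sum_{i\le t}\rho_i=O(kL)$.

**Step 2: the next iterate.** The quantity $\gamma^2kL\le h^2/L$ is small. Iterating (9) therefore gives

$$|x_t|^2+\sum_{i<t}V_i\le2\exp\Big(4\gamma^2\sum_{i<t}\rho_i\Big)\le4. \tag{15}$$

By Cauchy–Schwarz, $\delta\sum_{i<t}|g_i|=O(\delta\sqrt{kL})=O(h)$. Using (5) and $|g_t|\le1$,

$$|\theta_{t+1}-\theta_0|\le|x_t|+|x_0|+2\delta\sum_{i<t}|g_i|+(1+2\delta)\le5 .$$

So $x_{t+1}$ is defined.

Next, $|w_t|^2=\sigma V_t+\langle w_t,Q_tw_t\rangle$ and $\langle w_t,Q_tw_t\rangle\ge c_tV_t^2=\beta\sigma V_t$. Thus

$$|w_t|^2\le(2/\beta)\langle w_t,Q_tw_t\rangle\le8|g_t|^2/(\beta\varepsilon^2).$$

This gives $\nu|w_t|\le\delta|g_t|$, so $|e_t|\le\gamma|g_t|$ by (6). Lemma C.1 now applies at time $t$, and (15) extends to $t+1$. In particular, $|x_{t+1}|\le2$.

**Step 3: the progress in one step is small.** Let $\ell=\lceil1/\beta\rceil$. If $\ell\le i\le t$, then (8) shows that each of $\rho_{i-\ell},\dots,\rho_{i-1}$ is at least $e^{-3}\rho_i$. By (14), $\rho_i\le e^3(\beta+4h)$. If $i<\ell$, then $\rho_i\le e^3\rho_0\le4e^3\sigma$. In both cases $\rho_i=O(h)$. By (8), this also holds for $i=t+1$.

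**Step 4: the curvature is small.** For $i\le t$, let $R_i=(I-H_i)^{-1}$. By (6),

$$y_{i+1}=\alpha_i\Big((I-H_i)y_i+\frac{H_ie_i}{\sqrt{V_i}}\Big),\qquad\alpha_i^2=\frac{(1+\beta)^2V_i}{V_{i+1}}\le1+O(h), \tag{16}$$

where the bound uses (7) and Step 3. Since $\|R_iH_i\|\le1$, we get $R_iy_{i+1}=\alpha_i(y_i+f_i)$ with $|f_i|\le\gamma|y_i|$. Also $b\langle y_{i+1},R_iy_{i+1}\rangle=O(h)<1$.

The Sherman–Morrison formula now shows that $H_{i+1}\prec I$ and

$$R_{i+1}-R_i\preceq(1+O(h))\,b\,(y_i+f_i)(y_i+f_i)^\top\preceq(1+O(h))\,b\,y_iy_i^\top+O(\beta\gamma^2\rho_i/h)\,I .$$

The second inequality uses $(y+f)(y+f)^\top\preceq(1+h)yy^\top+(1+1/h)ff^\top$.

Sum over $i\le t$. The terms $b\,y_iy_i^\top$ add up to at most $H_t$. The error terms add up to $O(\gamma^2k)=O(\beta^2)$. Since $R_0\preceq(1+8\sigma)I$ and $\sigma\le h^2$,

$$R_{t+1}\preceq(1+O(h^2))I+(1+O(h))H_t .$$

Let $\lambda=\|H_{t+1}\|\ge\|H_t\|$. Taking norms gives

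$$1+\lambda+\lambda^2\le\frac1{1-\lambda}\le1+\lambda+O(h\lambda+h^2).$$

Hence

$$\|H_{t+1}\|=O(h)\le1/2, \tag{17}$$

which completes the induction.

Thus (13) holds for every $t<T$, and $T=O(kL/\beta)$. Finally, $c_T|r_T|^2\le\beta$, so

$$\min_{t\le T}|r_t|^2\le\operatorname{tr}Q_T/S_T\le(4k+1)\varepsilon^2\le5k\varepsilon^2 .\qquad∎$$

## D Proof of Theorem 5.3

Since $k\le2/\varepsilon^2$, Theorem 5.2 applies when $C_1$ is large.

Call a quantity *moderate* if its norm is at most $(L/\varepsilon)^{O(1)}$, and *negligible* if its norm is at most $\sigma^{1/4}(L/\varepsilon)^{O(1)}$. Write $\approx$ for equality up to a negligible term. The time $T$ is moderate. Negligible quantities remain negligible under sums of at most $T$ terms and under products with moderate quantities. We nest these operations only a bounded number of times, so all exponents are absolute. For large $C_1$, every negligible term below is smaller than any fixed power of $\eta$ that we need.

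Fix $t_*<T$ and consider times $t\le t_*$. The theorem uses $t_*=T-1$. Appendix C gives

$$|r_t|\le3,\qquad V_t\le2,\qquad|w_t|\le9\varepsilon^{-2},\qquad S_t<\varepsilon^{-2},\qquad r_{t+1}\approx r_t-Gw_t .$$

### D.1 Quiet times

Call $t$ *quiet* if $V_t\le\sigma^{1/2}$. Time $0$ is quiet. List the quiet times up to $t_*$ as $0=\tau_0<\tau_1<\cdots$, and put

$$z_i=r_{\tau_i},\qquad u_i=\sum_{\tau_{i-1}\le t<\tau_i}w_t,\qquad v_i=J^\top u_i .$$

Then

$$z_i\approx z_{i-1}-Jv_i. \tag{18}$$

A quiet residual is almost orthogonal to every earlier witness. Indeed, for $t\le\tau_i$ we have $A_t\preceq A_{\tau_i}$, so

$$\langle w_t,z_i\rangle^2\le V_t\langle z_i,A_tz_i\rangle\le V_tV_{\tau_i}\le2\sigma^{1/2}.$$

Thus $\langle u_l,z_i\rangle\approx0$ for $l\le i$. By (18), for $l<i$,

$$\langle v_l,v_i\rangle\approx\langle u_l,z_{i-1}-z_i\rangle\approx0. \tag{19}$$

For $l<i$ we also have $z_l\approx z_i+\sum_{l<j\le i}Jv_j$. Together, these facts give

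$$\langle u_i,z_l\rangle\approx|v_i|^2\,\mathbf 1[l<i]\qquad\text{for all }l. \tag{20}$$

Next, Proposition 4.1(2) gives $w_t=\sigma r_t+Q_tw_t$. A time that is not quiet has $c_t\le\sigma^{1/2}$, so it contributes negligibly to $Q_t$. Sum over $\tau_{i-1}\le t<\tau_i$ and use (20):

$$u_i\approx\sum_{l<i}c_{\tau_l}z_l\langle z_l,u_i\rangle\approx|v_i|^2\sum_{l<i}c_{\tau_l}z_l. \tag{21}$$

By Proposition 4.1(4), the last sum has norm at most $1/\varepsilon$. Hence $|v_i|\le|u_i|\le|v_i|^2/\varepsilon$, up to a negligible term. It follows that either $|v_i|\ge\varepsilon/2$ or $v_i\approx0$.

### D.2 The recurrence

Let $i_1<\dots<i_m$ be the indices with $|v_i|\ge\varepsilon/2$, and let $i_0=0$. Define

$$t_j=\tau_{i_j},\qquad Z_j=z_{i_j},\qquad\hat v_j=v_{i_j},\qquad\hat Y_j=u_{i_j}/|\hat v_j|^2,\qquad\hat Y_0=0 .$$

Let group $j$ consist of the indices $i_j\le i<i_{j+1}$, where group $m$ contains all $i\ge i_m$. By (18), $z_i\approx Z_j$ throughout group $j$. Let $\omega_j$ be the sum of $c_{\tau_i}$ over this group. Then $\sum_j\omega_j<\varepsilon^{-2}$, and (18), (20) and (21) become

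$$Z_j\approx Z_{j-1}-J\hat v_j,\qquad\langle\hat Y_j,Z_l\rangle\approx\mathbf 1[l<j],\qquad\hat Y_j\approx\sum_{l<j}\omega_lZ_l. \tag{22}$$

Subtracting consecutive relations gives, for $j<m$ and $l\le m$,

$$\omega_jZ_j\approx\hat Y_{j+1}-\hat Y_j,\qquad\omega_j\langle Z_j,Z_l\rangle\approx\mathbf 1[l=j]. \tag{23}$$

For $j<m$, it follows that $\omega_j\ge1/10$ and $\omega_j\approx|Z_j|^{-2}$. Hence $\hat Y_j\approx Y_j$ for $j\le m$.

By definition, $J\hat v_j=G\hat Y_j/\langle\hat Y_j,G\hat Y_j\rangle$, and the reciprocal $|\hat v_j|^2$ of the denominator is moderate. The first relation in (22) therefore proves part 1.

We have $Q_{t_*}\approx\sum_{j\le m}\omega_jZ_jZ_j^\top$, and the same holds for the traces. Since $Q_{t_*}\preceq I$, each term has trace at most one, up to a negligible error. So $\operatorname{tr}Q_{t_*}\le m+2$, and (13) proves part 2.

### D.3 The nearby Jacobian

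If $m=0$, take $\tilde J=J$. Otherwise consider the two families

$$e_j=\sqrt{\omega_j}\,Z_j\quad(0\le j<m),\qquad f_j=\hat v_j/|\hat v_j|\quad(1\le j<m).$$

By (19) and (23), their Gram matrices differ negligibly from the identity. Replace each family by its Gram–Schmidt orthonormalization. This changes the vectors negligibly and keeps $e_0$ parallel to $r_0$.

Let $\Pi$ be the orthogonal projector onto $\operatorname{span}(e_0,\dots,e_{m-2})$, and $\Pi'$ the one onto $\operatorname{span}(f_1,\dots,f_{m-1})$. Define $B=B\Pi'$ by

$$Bf_j=\big(\omega_{j-1}^{-1/2}e_{j-1}-\omega_j^{-1/2}e_j\big)/|\hat v_j| .$$

By (22), $J\Pi'\approx B$. Since $J^\top\hat Y_j$ is parallel to $\hat v_j$, (23) gives $(I-\Pi')J^\top\Pi\approx0$. Set

$$\tilde J=B+(I-\Pi)J(I-\Pi').$$

Then $J-\tilde J=(J\Pi'-B)+\Pi J(I-\Pi')$ is negligible, so $\|J-\tilde J\|\le\eta$.

Let $\tilde G=\tilde J\tilde J^\top$. For $j\le m-2$ we have, exactly,

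$$\tilde Ge_j=BB^\top e_j\in\operatorname{span}(e_0,\dots,e_{j+1})\cap\operatorname{Im}B .$$

By induction, $\tilde G^ir_0\in\operatorname{Im}B$ for $1\le i\le m-1$.

The vector $\bar e=\sum_{j<m}\sqrt{\omega_j}\,e_j$ is orthogonal to $\operatorname{Im}B$. It satisfies $|\bar e|\le1/\varepsilon$ and $\langle\bar e,r_0\rangle\approx1$. So every polynomial $P$ with $P(0)=1$ and degree below $m$ has

$$|P(\tilde G)r_0|\ge\langle\bar e,r_0\rangle/|\bar e|>\varepsilon/2 .$$

This proves part 3. ∎

## E Proof of Corollary 5.4

Take $\tilde J$ from Theorem 5.3, with singular values $\tilde s_i$. Then $|\tilde s_i-s_i|\le\eta$, and $r_0=\tilde Jx+\xi'$ with $|x|\le1$ and $|\xi'|\le\eta+\nu\le\varepsilon/4$. It suffices to find a polynomial $P$ of the required degree such that $P(0)=1$ and

$$|P(s^2)|\le1,\qquad s|P(s^2)|\le\varepsilon/4$$

at every singular value $s$ of $\tilde J$.

For the first bound, let $a=\tilde s_{j+1}$ and $\ell=\lceil2a/\varepsilon\rceil$. Using the Chebyshev polynomial $\mathsf T_{2\ell+1}$, define $P_0$ of degree $\ell$ by

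$$sP_0(s^2)=(-1)^\ell a\,\mathsf T_{2\ell+1}(s/a)/(2\ell+1).$$

If $a=0$, take $P_0=1$. Then $P_0(0)=1$, and both conditions hold on $[0,a]$. Multiply $P_0(\lambda)$ by the factors $1-\lambda/\tilde s_i^2$ with $i\le j$ and $\tilde s_i>0$. Their product is bounded by one on $[0,a^2]$ and vanishes at every eigenvalue of $\tilde G$ above $a^2$. The total degree is $O(1+j+s_{j+1}/\varepsilon)$.

If $\kappa>4/\varepsilon$, the second bound follows from the first with $j=0$. Otherwise the singular values of $\tilde J$ lie in $[0,\eta]\cup[1/(2\kappa),2]$. Take the Chebyshev polynomial of the interval $[1/(4\kappa^2),4]$, normalized to equal one at zero. With degree $O(\kappa\log(2/\varepsilon))$, it is bounded by $\varepsilon/8$ on that interval and by one on $[0,1/(4\kappa^2)]$. ∎

## F Proof of Theorem 5.5

Apply Appendices C and D with $\delta=0$ and $\varepsilon=L^{-4}$. We may take $K=J$. Then $h=1/L$, $k\le d+1$ and $T=O(dL^3)$. All limits are as $\sigma\to0$ with the generator fixed.

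For small $\sigma$ we have $V_0>\sigma/L$, so $t_*\ge1$. Before $t_*$ we have $c_t<1/L$, and (7) gives $c_t\le2c_{t-1}$ for $1\le t\le T$. Hence $S_t=O(dL^2)<\varepsilon^{-2}$ for $t\le\min(t_*,T)$. This shows that $t_*<T$.

**All $d$ directions are learned.** The time $t_*$ is quiet and $|r_{t_*}|^2\le1/L$. Thus $Z_m\to0$. The vectors $\sqrt{\omega_j}Z_j$ with $j<m$ are nearly orthonormal and lie in $\operatorname{Im}J$, so $m\le d$.

Iterating (22) at most $d$ times places $Z_m$ within $\sigma^{1/4}L^{O(d)}$ of the affine space

$$\{P(G)r_0:\ P(0)=1,\ \deg P\le m\}.$$

If $m<d$, the hypotheses imply that this space has a fixed positive distance from zero. Therefore $m=d$.

For $t\le t_*$ and any $z$, we have $\langle w_t,z\rangle^2\le2\langle z,A_{t_*}z\rangle$. Write $z\in\operatorname{Im}J$ as $z=Jv$ with $v\perp\ker J$, so that $|v|\ge|z|$. The vectors $\hat v_j$ form a nearly orthogonal basis of $(\ker J)^\perp$ and have norms at least $\varepsilon/2$. Hence

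$$\frac{\varepsilon^2}{8}|z|^2\le\sum_j\langle\hat v_j,v\rangle^2=\sum_j\langle u_{i_j},z\rangle^2\le2dT^2\langle z,A_{t_*}z\rangle .$$

By Proposition 4.1(3), it follows that $t_*\log(1+\beta)\ge(1-o(1))dL$.

**A lower bound on the trace.** By (10) and (17), uniformly in $t<t_*$,

$$\log(V_{t+1}/V_t)=\log(1+\beta)-(2+o(1))\rho_t. \tag{24}$$

Since $V_{t_*}\le V_0$, summing gives

$$\operatorname{tr}H_{t_*}\ge b\sum_{t<t_*}\rho_t\ge(1-o(1))\frac d{2L}. \tag{25}$$

**An upper bound on the norm.** Let $\ell=\lceil(\log L)/\beta\rceil$. By (8) with $\gamma=0$, we have $\rho_{t-i}\ge(1+\beta)^{-i}\rho_t$. For $\ell\le t\le t_*$, combine this with (24) and the bounds $\beta\sigma\varepsilon^2<V_i\le2$:

$$(1-o(1))\frac{\rho_t}\beta\le\sum_{t-\ell\le i<t}\rho_i\le(1+o(1))\frac L2 .$$

For $t<\ell$ we have $\rho_t=O(L\sigma)$. So $\rho_t\le(1+o(1))/(2L)$ for all $t\le t_*$.

Fix $a>0$, and let $\Lambda=(1+a)/(2L)$. We claim that, for small $\sigma$ and all $t\le t_*$,

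$$H_t\prec\Lambda I,\qquad\Phi_t:=\langle y_t,(\Lambda I-H_t)^{-1}y_t\rangle\le2/a .$$

This holds at $t=0$. Assume that it holds at $t<t_*$. By (16) and (10), $y_{t+1}=\alpha_t(I-H_t)y_t$ with $\alpha_t^2\le(1+\beta)/(1-2\rho_t)$. For $0\le\lambda<\Lambda$,

$$\frac{(1-\lambda)^2}{\Lambda-\lambda}\le\frac{(1-\Lambda)^2}{\Lambda-\lambda}+2 .$$

Consequently,

$$\Psi:=\langle y_{t+1},(\Lambda I-H_t)^{-1}y_{t+1}\rangle\le\alpha_t^2\Big((1-\Lambda)^2\frac2a+2\rho_t\Big)\le\frac2a-\frac{1-o(1)}L .$$

Since $b\le L^{-2}$, we have $b\Psi<1$. The Sherman–Morrison formula gives $H_{t+1}\prec\Lambda I$ and $\Phi_{t+1}=\Psi/(1-b\Psi)\le2/a$. This proves the claim.

The $d$ nonzero eigenvalues of $2LH_{t_*}$ are thus at most $1+o(1)$, and by (25) their sum is at least $d-o(1)$. So $2LJ^\top A_{t_*}J\to J^+J$. The operator $A_{t_*}$ preserves $\operatorname{Im}J$ and equals $\sigma I$ on its orthogonal complement. Therefore $2LA_{t_*}\to(J^+)^\top J^+=G^+$. ∎

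## G Proof of Theorem 6.1

Take $\tilde J$ from Theorem 5.3. It suffices to prove that $\deg(\tilde J,\varepsilon/2)\le2T_0$. This degree is finite by Appendix E. Suppose that it exceeds $2T_0$.

Let $\mathcal V_j=\operatorname{span}(r_0,\tilde Gr_0,\dots,\tilde G^{j-1}r_0)$. If $\mathcal V_{j+1}=\mathcal V_j$, then polynomials of degree above $j$ produce no new residuals, so $\deg(\tilde J,\varepsilon/2)\le j$. Hence $\dim\mathcal V_j=j$ for $j\le2T_0+1$.

Following Nemirovsky and Yudin, we construct orthogonal maps $U_0,\dots,U_{T_0}$ that fix $r_0$. We require that the rule, run on the Jacobian $U_t\tilde J$, has

$$w_0,\dots,w_{t-1}\in U_t\mathcal V_{2t}.$$

In that run,

$$r_0,\dots,r_t\in U_t(r_0+\tilde G\mathcal V_{2t})\subseteq U_t\mathcal V_{2t+1}. \tag{26}$$

Start with $U_0=I$. Given $U_t$, let $w_t$ be the rule's next witness. Since $\mathcal V_{2t+2}$ is strictly larger than $\mathcal V_{2t+1}$, there is an orthogonal map $O$ that fixes $U_t\mathcal V_{2t+1}$ pointwise and satisfies $w_t\in OU_t\mathcal V_{2t+2}$. Put $U_{t+1}=OU_t$.

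For $i<t$, the map $O$ fixes both $w_i$ and $U_t\tilde GU_t^\top w_i$. The run on $U_{t+1}\tilde J$ therefore has the same $r_0,\dots,r_t$, and so the same $w_0,\dots,w_t$. These witnesses lie in $U_{t+1}\mathcal V_{2t+2}$, as required.

At $t=T_0$, (26) shows that every affine combination of the residuals has the form $U_{T_0}P(\tilde G)r_0$, with $P(0)=1$ and $\deg P\le2T_0$. Its norm exceeds $\varepsilon/2$, which contradicts the assumption on the rule. ∎
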